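# Polynomial convergence of the iterative complex factorization algorithm by reordering the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative complex factorization (ICF) solves ridge systems by adding an imaginary diagonal to the Cholesky factor of the unpenalized Gram matrix. That factor depends on the order of the $p$ covariates, although the regression does not. We ask how much the order can cost. In a bad order ICF needs exponentially many iterations, even when the condition number of the design is arbitrarily close to one. Our main result is that every full-rank design has one order in which ICF needs only polynomially many iterations in $p$, for all prior variances at once and however severe the collinearity. Polynomial growth is unavoidable in general. For designs of bounded condition number, a good order makes the iteration count independent of $p$. The key step is a structure theorem for Cholesky factors: a positive definite matrix of condition number $K$ can be eliminated in $O(\log pK)$ nearly diagonal blocks with controlled interactions.

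**Keywords:** Bayesian variable selection, Cholesky decomposition, Kadison–Singer problem, pivoting, ridge regression.

## 1 Introduction

A sampler for Bayesian variable selection regression (BVSR) solves a ridge system at every step, each time with a new penalty. Zhou and Guan (2019) introduced ICF so that one Cholesky factor could serve all penalties, and on genetic data it converges in a few iterations. Their sampler appends each new covariate as the last column, so the order of the columns is an accident of the chain's history. Here we show that this order can decide between exponential and polynomial convergence time.

### 1.1 The iteration and its rate

Let $X$ have $p\ge2$ linearly independent columns $x_1,\dots,x_p$. Write $G=X^tX=R^tR$, with $R$ upper triangular with positive diagonal. For a positive diagonal matrix $\Sigma$, put
$$A=G+\Sigma^2,\qquad S=R^t\Sigma-\Sigma R,\qquad H=(R+i\Sigma)^*(R+i\Sigma)=A+iS .$$
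ICF solves $A\hat\beta=z$ by the update
$$\hat\beta^{(k+1)}=\mathrm{Re}\big[(1-\omega)\hat\beta^{(k)}+\omega H^{-1}(iS\hat\beta^{(k)}+z)\big].$$
In BVSR we have $\Sigma=\sigma I$, where $\sigma^{-2}$ is the scaled prior variance of an effect.

Zhou and Guan (2019, Section 2.3) show that the eigenvalues of $A^{-1}S$ are $\pm i\eta$ with $0\le\eta<1$. They also show that an iteration multiplies the error by $I-\omega(I+(A^{-1}S)^2)^{-1}$. This matrix is self-adjoint in the $A$ inner product, with eigenvalues $1-\omega/(1-\eta^2)$. Define
$$\kappa=1/(1-\eta_{\max}^2).$$
With $\omega=2/(\kappa+1)$, each iteration multiplies the $A$-norm of the error by at most $(\kappa-1)/(\kappa+1)$. For odd $p$ the value $\eta=0$ occurs, and no fixed $\omega$ gives a smaller spectral radius. Thus $\kappa$ measures the number of iterations per digit of accuracy.

Below, $\|\cdot\|$ is the spectral norm and $c_1,c_2,c_3$ are absolute constants.

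**Proposition 1.** *Let $C=(R-i\Sigma)(R+i\Sigma)^{-1}$. Then $\|C\|\ge1$ and $\kappa=(\|C\|+\|C\|^{-1})^2/4$. In particular, $\|C\|^2/4\le\kappa\le\|C\|^2$.*

*Proof.* We have $\|(R\pm i\Sigma)u\|^2=u^*(A\pm iS)u$, and the ratio $u^*(iS)u/u^*Au$ ranges over $[-\eta_{\max},\eta_{\max}]$. Hence $\|C\|^2=(1+\eta_{\max})/(1-\eta_{\max})$, which rearranges to the claim. ∎

Multiplying both $R$ and $\Sigma$ on the right by a positive diagonal matrix leaves $C$ unchanged. So the covariates may be rescaled in any statement about all $\Sigma$. We call a design *$K$-conditioned* if $\Delta\preceq G\preceq K\Delta$ for some positive diagonal $\Delta$. For example, $K$ can be the condition number of the correlation matrix.

### 1.2 The effect of the order

We require a single order to work for every penalty, since ICF exists to reuse one factor. The answers are as follows.

| Designs | Penalties | Order | Worst-case $\kappa$ |
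|---|---|---|---|
| $K$-conditioned, any fixed $K>1$ | $\sigma I$ | given | at least exponential in $p$ |
| $K$-conditioned | all diagonal | best | bounded independently of $p$, and at most $(pK)^{c_2}$ |
| all | all $\sigma I$ | best | between $p$ and $p^{c_3}$ |

Section 2 reviews earlier work, constructs the bad example and repairs it. Section 3 proves the polynomial bounds. Section 4 discusses consequences and limitations.

## 2 The order of the covariates matters

### 2.1 Existing results

Zhou and Guan (2019) prove that ICF converges for a suitable $\omega$, but do not bound $\kappa$. We know of no later worst-case bound. Other ways of adapting a factorization to a shift were studied by Benzi and Bertaccini (2003) and Bellavia et al. (2011).

Two results on ordering are closest to ours. Oswald and Zhou (2017, Theorem 3), following a suggestion of Kashin, use recursive paving to order any Hermitian matrix so that its triangular part has comparable norm. We adapt their recursion in Theorem 4. Part (a) of that theorem removes, by reordering, the factor $\log p$ from the Cholesky bound of Edelman and Mascarenhas (1995).

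Shah and Urschel (2026) use nested volume sampling to give every matrix a row order with polynomial growth in Gaussian elimination. We borrow their nested chain in Theorem 8. Such orders, like rank-revealing ones (Gu and Eisenstat, 1996), control the coefficients that express later vectors through earlier ones. That is not enough for ICF. In the next example these coefficients are bounded under every order.

### 2.2 A bad order stalls ICF

**Theorem 2.** *For every $\varepsilon>0$ and every $p$, there is a design whose Gram matrix has condition number at most $e^{\pi\varepsilon}$ and for which, at $\Sigma=I$,*
$$\kappa\ \ge\ \tfrac12e^{-\pi\varepsilon/2}\Big(\coth^{2p}\frac{\pi}{2\varepsilon}-1\Big).$$

*Proof.* We use the standard approximate eigenvectors of a triangular Toeplitz matrix (Reichel and Trefethen, 1992). Let $f(z)=\exp(\varepsilon\arctan z)=\sum_{m\ge0}f_mz^m$. The coefficients are real and $f_0=1$. On the unit disc $|\mathrm{Re}\arctan z|<\pi/4$, so $|f|$ and $|1/f|$ are at most $e^{\pi\varepsilon/4}$.

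Let $\mathcal T(f)$ be the infinite upper triangular matrix with entries $f_{k-j}$. Its norm is $\sup|f|$. Take $R$ to be its leading $p\times p$ section. Then $R^{-1}$ is the leading section of $\mathcal T(1/f)$, which gives the bound on the condition number.

At $z_0=-i\tanh(\pi/(2\varepsilon))$ we have $f(z_0)=-i$. Hence $\mathcal T(f)+iI$ annihilates $(1,z_0,z_0^2,\dots)^t$. Split this vector into its first $p$ entries $u$ and its tail $u'$. Then
$$\|(R+iI)u\|\le e^{\pi\varepsilon/4}\|u'\|,\qquad \|u\|^2/\|u'\|^2=|z_0|^{-2p}-1 .$$
The claim follows from
$$\kappa\ge\frac1{2(1-\eta_{\max})}\ge\frac{u^*Au}{2u^*Hu}\ge\frac{\|u\|^2}{2\|(R+iI)u\|^2}.\qquad∎$$

These covariates are moving averages of orthonormal vectors, listed in their natural order. With $\varepsilon=1$ and $p=501$, the condition number is below $24$ while $\kappa>10^{36}$.

### 2.3 Reordering repairs well-conditioned designs

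Split the covariates into consecutive blocks $J_1,\dots,J_N$, some possibly empty. We call $R_{aa}^tR_{aa}$ the *pivot* of $J_a$. It is the Gram matrix of the columns in $J_a$ after the earlier blocks are projected out. Comparing with the projection that removes all other columns, and with no projection, gives
$$\big((G^{-1})_{J_aJ_a}\big)^{-1}\preceq R_{aa}^tR_{aa}\preceq G_{J_aJ_a}.\tag{1}$$
Reordering within a block permutes its pivot and leaves the other pivots unchanged.

**Proposition 3.** *Suppose that for some positive diagonal $D$ and some $M\ge1$, the matrix $T=RD^{-1}$ satisfies*
$$\|T_{aa}-I\|\le\tfrac12,\qquad \|T_{ab}\|\le2^{b-a}M\quad(a<b).\tag{2}$$
*Then $\|C\|\le15(10M)^N$ for every $\Sigma$.*

*Proof.* Let $\Lambda$ be diagonal, equal to $(10M)^a$ on $J_a$, and put $T'=\Lambda T\Lambda^{-1}$. The $d$-th block superdiagonal of $T'$ has norm at most $M(5M)^{-d}$. Summing over $d$,
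$$\|T'-I\|\le\tfrac12+\tfrac14=\tfrac34.\tag{3}$$
Put $Z=\Sigma D^{-1}$. Then $\mathrm{Re}\,u^*(T'+iZ)u\ge\|u\|^2/4$, so $\|(T'+iZ)^{-1}\|\le4$. Since $\Lambda$ commutes with $Z$, we have $\Lambda C\Lambda^{-1}=2T'(T'+iZ)^{-1}-I$, which has norm at most $15$. ∎

We will use the following result of Marcus, Spielman and Srivastava (2015, Theorem 6.1).

> **Paving.** For each ratio $\varepsilon>0$ there is an $r$ with this property. The indices of any symmetric matrix $Y$ with zero diagonal can be partitioned into $r$ classes $J$, each satisfying $\|Y_{JJ}\|\le\varepsilon\|Y\|$.

**Theorem 4.**

*(a) If $I\preceq G\preceq KI$ with $K\le2$, there is an order in which $\|R-I\|\le c_1(K-1)$. In this order $\eta_{\max}\le c_1(K-1)$ for all $\Sigma$.*

*(b) There is a function $\phi$ such that every $K$-conditioned design, of any dimension, has an order in which $\kappa\le\phi(K)$ for all $\Sigma$.*

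*Proof.* We first show that a $K$-conditioned design splits into at most $r(K)$ blocks whose pivots are $(K+1)/2$-conditioned, with $r(K)$ nondecreasing.

Rescale so that $I\preceq G\preceq KI$. Put $g_j=G_{jj}\ge1$ and $b_j=(G^{-1})_{jj}\ge1/K$. The off-diagonal parts of $G$ and $G^{-1}$ have norms at most $K-1$ and $(K-1)/K$. Pave both with ratio $1/(16K)$ and take the common refinement. With $s=(K-1)/(16K)$, inequality (1) gives
$$(1+s)^{-1}\,\mathrm{diag}(1/b_j)\preceq R_{aa}^tR_{aa}\preceq(1+s)\,\mathrm{diag}(g_j).$$
By Kantorovich's inequality, $g_jb_j\le(K+1)^2/(4K)\le1+(K-1)/4$. So the ratio of the two bounds is at most
$$(1+3s)\Big(1+\frac{K-1}4\Big)\le1+\frac{K-1}4+3sK\le\frac{K+1}2 .$$

A refinement of a paving is a paving, so we may insist on at least two nonempty blocks. Apply the construction recursively to each pivot until only singletons remain. The pivots at depth $\ell$ are $K_\ell$-conditioned, where $K_\ell-1=2^{-\ell}(K-1)$.

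(a) Let $G'$ be a pivot at depth $\ell$, with $\Delta\preceq G'\preceq K_\ell\Delta$. Also $I\preceq G'\preceq2I$, so $\Delta\preceq2I$. These inequalities pass to Schur complements of $G'$, whose off-diagonal blocks therefore have norm at most $2(K_\ell-1)$.

The part of $R$ joining a child block $a$ to its later siblings is $(R_{aa}^t)^{-1}$ times such an off-diagonal block, and $\|R_{aa}^{-1}\|\le1$. Different blocks at depth $\ell$ occupy disjoint rows and columns. So depth $\ell$ contributes to $R$ a matrix of norm at most $2r(2)(K_\ell-1)$. The diagonal of $R$ lies in $[1,\sqrt K]$. Summing over $\ell$ proves the first claim, with $c_1=4r(2)+1$.

For the second claim, write $S=(R-I)^t\Sigma-\Sigma(R-I)$. Then
$$|u^*Su|\le2\|R-I\|\,\|u\|\,\|\Sigma u\|\le\|R-I\|\,u^*Au .$$

Applying (a) to $\Gamma/(1-\tau)$, we obtain an absolute constant $\tau\in(0,1/16]$, fixed from now on, such that
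$$\|\Gamma-I\|\le\tau\ \Longrightarrow\ \text{in some order, the Cholesky factor of }\Gamma\text{ is within }\tfrac12\text{ of }I.\tag{4}$$

(b) Stop the recursion once $K_\ell\le1+\tau$. The number of blocks is bounded in terms of $K$. Let $D^2\succeq I$ consist of the diagonal entries of the pivots. Scaled to unit diagonal, each pivot has spectrum in $[(1+\tau)^{-1},1+\tau]$, so it can be ordered by (4). Since $\|RD^{-1}\|\le\sqrt K$, Proposition 3 applies with $M=\sqrt K$. ∎

For small $\varepsilon$, the design of Theorem 2 therefore has a second order in which every iteration multiplies the error by $O(\varepsilon^2)$.

## 3 A good order always exists

The recursion above branches at every level, and $\phi$ grows far faster than a polynomial. For a polynomial bound, Proposition 3 needs logarithmically many blocks. We build them one at a time. Each block must be nearly orthogonal, and it must also represent the directions along which many remaining covariates are weakly correlated.

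### 3.1 Selecting nearly orthogonal representatives

We use a form of the Kadison–Singer theorem for matrices of any rank, as stated by Bownik (2024, Theorem 1.5). The extension to higher rank is due to Cohen, Brändén and Bownik.

> **Halving.** Let finitely many positive semidefinite matrices have traces at most $t$ and sum $Y\preceq I$. They can be split into two groups, each with sum within $2\sqrt t+t$ of $Y/2$ in norm.

(If their number is odd, add a zero matrix.) Repeated halving goes back to Nitzan, Olevskii and Ulanovskii (2016) and Freeman and Speegle (2019). We need the following version.

**Proposition 5.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/800$, and let $L$ be a power of two. Let $Y_j$ and $Z_j$ be positive semidefinite, with*
$$\sum_jY_j\preceq I,\quad \mathrm{tr}\,Y_j\le\delta/L,\qquad\sum_jZ_j\preceq LI,\quad\mathrm{tr}\,Z_j\le1 .$$
*Then the indices can be partitioned into $L$ parts $V$, each satisfying*
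$$\Big\|L\sum_{j\in V}Y_j-\sum_jY_j\Big\|\le\varepsilon,\qquad\sum_{j\in V}Z_j\preceq\frac2\delta I .$$

*Proof.* By halving, matrices with sum at most $2I$ and traces at most $t\le1$ can be split so that twice the sum of either group is within $8\sqrt t$ of the total. Start from the matrices $Y_j\oplus(\delta/L)Z_j$. Split them, double them, and repeat in each group, $\log_2L$ times in all.

The successive trace bounds are $2\delta/L,4\delta/L,\dots,\delta$. So the accumulated error is at most $8\sqrt\delta/(1-2^{-1/2})\le\varepsilon$, and in particular every sum stays below $2I$. The first direct summand gives the first claim. The second gives $\delta\sum_VZ_j\preceq(\delta+\varepsilon)I\preceq2I$. ∎

Paving yields nearly orthogonal subsets and halving yields representative ones. The next proposition obtains both properties in one subset.

**Proposition 6.** *For each $B\ge1$ there are $\delta_1>0$ and $N_1\ge1$ with the following property. Let $\xi_j$ be unit vectors whose Gram matrix $\Gamma$ has norm at most $B$. Let $f_j$ be vectors with the same index set, with $\sum_jf_jf_j^t\preceq I$ and $\|f_j\|^2\le\delta_1$. Then some set $J$ satisfies*
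$$\|\Gamma_{JJ}-I\|\le\tau,\qquad N_1\sum_{j\in J}f_jf_j^t\succeq\sum_jf_jf_j^t-\tau I .$$

*Proof.* Pave $\Gamma-I$ into classes $V_1,\dots,V_r$ on which its norm is at most $\tau/2$. Here $r$ depends only on $B$. Set
$$\varepsilon=\tau/(2r),\qquad\delta=\varepsilon^2/800,\qquad h=\delta\varepsilon^2/2 .$$
Let $N_1\ge4rB^2/(h\tau)$ be a power of two, and let $\delta_1=\delta/(2N_1)$. Define $E_j=B^{-1}\sum_k\Gamma_{jk}^2f_kf_k^t$. Since $\sum_j\Gamma_{jk}^2\le B$ for each $k$, we have $\sum_jE_j\preceq I$ and $\mathrm{tr}\,E_j\le\delta_1$.

We choose $J_a\subset V_a$ for $a=1,\dots,r$ in turn. For $k\in V_a$, let $d_k$ be the vector of entries $\Gamma_{jk}$ with $j\in J_1\cup\dots\cup J_{a-1}$. Discard $k$ if $\|d_k\|^2>h$, and call the remaining set $V_a'$. Apply Proposition 5 on $V_a'$ with
$$L=N_1,\qquad Y_k=f_kf_k^t\oplus E_k,\qquad Z_k=d_kd_k^t/h .$$
This is allowed because $\sum_kZ_k\preceq(B^2/h)I\preceq N_1I$. Let $J_a$ be any part. Then
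$$N_1\sum_{J_a}f_kf_k^t\succeq\sum_{V_a'}f_kf_k^t-\varepsilon I,\qquad\sum_{J_a}E_k\preceq\frac2{N_1}I,\qquad\sum_{J_a}d_kd_k^t\preceq\varepsilon^2I.\tag{5}$$

Put $J=\bigcup_aJ_a$. By the third inequality in (5), the block of $\Gamma$ joining $J_a$ to all its predecessors has norm at most $\varepsilon$. Hence $\|\Gamma_{JJ}-I\|\le\tau/2+r\varepsilon=\tau$.

Every discarded $k$ has $\sum_{j\in J}\Gamma_{jk}^2>h$. So the second inequality gives
$$\sum_{k\text{ discarded}}f_kf_k^t\preceq\frac Bh\sum_{j\in J}E_j\preceq\frac{2rB}{hN_1}I\preceq\frac\tau2I .$$
Summing the first inequality over $a$ finishes the proof. ∎

### 3.2 Logarithmically many blocks suffice

**Theorem 7.** *Every $K$-conditioned design can be ordered and split into $N=O(\log pK)$ blocks so that (2) holds with an absolute constant $M$. In this order $\kappa\le(pK)^{c_2}$ for all $\Sigma$.*

The proof gives each covariate a weight. In each round, a covariate either tends to gain weight or tends to lose length to the block just chosen, and neither can continue for long. A similar dichotomy drives the independent set algorithm of Ghaffari (2016).

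*Proof.* Rescale so that $K^{-1}I\preceq G\preceq I$. Fix the following absolute constants.

- Let $\delta_0=16^{-2}/800$ and $B=2/\delta_0$.
- Take $\delta_1$ and $N_1$ from Proposition 6 for the bound $2B$.
- Let $\delta_2=\min(\delta_0,\delta_1)$ and $\gamma=1/(200BN_1)$.
- Let $r$ be the number of paving classes for the ratio $\tau/(2B)$.

*Step 1: the state.* Before a round, $U$ is the set of unplaced covariates and $P$ is the orthogonal projection onto the span of the placed ones. Each $k\in U$ has a weight $w_k$ and a vector $y_k$, initially $1$ and $x_k$. A round places a block $J\subset U$, which enlarges $P$ to $P'$, and then sets
$$y_k'=(I-\tfrac12P')y_k .$$
Projecting only halfway keeps a record of the earlier blocks, which is used in Step 6.

At all times $(I-P)y_k=(I-P)x_k$. This residual has squared norm at least $1/K$, so $\|y_k\|^2\ge1/K$. We will maintain the invariant
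$$F=\sum_{k\in U}w_ky_ky_k^t\preceq I,\tag{6}$$
which holds initially. Put $\zeta_k=y_k/\|y_k\|$ and $\alpha_k=w_k\|y_k\|^2$. Then $F=\sum_U\alpha_k\zeta_k\zeta_k^t$ and $\alpha_k\le1$.

Call $k$ *ready* if $\|P\zeta_k\|^2\le1/2$. Let $F_0$ be the part of the sum (6) over ready covariates, and let $\Pi$ be the spectral projection of $F_0$ for eigenvalues at least $1/2$. Call $k$ *light* if it is ready and $\|\Pi\zeta_k\|^2\le\delta_2$. Let $F_1$ be the part of (6) over light covariates. Thus $F_1\preceq F_0\preceq F$.

For ready $k$, let $\xi_k$ be the unit vector along $(I-P)\zeta_k$. Let $f_k=\Pi\zeta_k$ if $k$ is light, and $f_k=0$ otherwise.

*Step 2: sampling.* Choose a power of two $L$ with $L\alpha_k\ge1$ for all $k\in U$. Make $\lfloor L\alpha_k\rfloor\ge L\alpha_k/2$ copies of each ready $k$. Apply Proposition 5 to the copies, with $\varepsilon=1/16$, $Y_k=f_kf_k^t/L$ and $Z_k=\zeta_k\zeta_k^t$. Each of the $L$ parts $V$ satisfies
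$$\sum_V\zeta_k\zeta_k^t\preceq BI,\qquad \tfrac12\Pi F_1\Pi-\tfrac1{16}I\preceq\sum_Vf_kf_k^t\preceq2I.\tag{7}$$
By readiness, the Gram matrix $\Gamma$ of the vectors $\xi_k$, $k\in V$, has norm at most $2B$.

*Step 3: the round.* Toss a fair coin.

- On heads, take any part and apply Proposition 6 to $\xi_k$ and $f_k/\sqrt2$. Since $\tau\le1/16$, the resulting $J$ satisfies
$$N_1\sum_Jf_kf_k^t\succeq\tfrac12\Pi F_1\Pi-\tfrac3{16}I.\tag{8}$$
Divide the light weights by $1-\gamma$ and halve all other weights.
- On tails, pave $\Gamma-I$ into $r$ classes in each part. Let $J$ be one of the $Lr$ classes, chosen uniformly, counting empty classes. Keep the weights.

In both cases
$$\|\Gamma_{JJ}-I\|\le\tau,\qquad\sum_J\zeta_k\zeta_k^t\preceq BP'.\tag{9}$$
The first inequality shows that $J$ contains no two copies of one covariate. The second follows from (7), because $\zeta_k$ lies in the range of $P'$ for $k\in J$.

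*Step 4: the invariant is preserved.* Put $E=I-\frac12P'$. On tails, $F'\preceq EFE\preceq I$. On heads,
$$F'\preceq\frac{E(F+F_1)E}{2(1-\gamma)}.$$
Suppose that $u^tF'u>1$ for a unit vector $u$, and put $v=Eu$. Since $F_1\preceq F\preceq I$ and $\|v\|\le1$, we get
$$\|v\|^2>1-\gamma,\qquad v^tF_0v\ge v^tF_1v>1-2\gamma .$$
The identity $\|v\|^2=1-3\|P'v\|^2$ gives $\|P'v\|\le\sqrt\gamma$. The bound $v^tF_0v\le1-\frac12\|(I-\Pi)v\|^2$ gives $\|(I-\Pi)v\|\le2\sqrt\gamma$. As $\gamma\le1/100$, it follows that
$$\|P'\Pi v\|\le3\sqrt\gamma,\qquad v^t\Pi F_1\Pi v\ge\big(\sqrt{1-2\gamma}-2\sqrt\gamma\big)^2\ge\tfrac12 .$$
Now (8) and (9) give
$$\frac1{16}\le N_1\sum_J\langle f_k,v\rangle^2\le N_1\sum_J\langle\zeta_k,\Pi v\rangle^2\le9N_1B\gamma=\frac9{200},$$
a contradiction. So (6) is preserved.

*Step 5: the process ends quickly.* We have $\|y_k'\|^2=\|y_k\|^2(1-\frac34\|P'\zeta_k\|^2)$. On tails, a ready covariate $j$ is chosen with probability at least $\alpha_j/(2r)$. By (9),
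$$\mathbb E[P'\mid\text{tails}]\succeq F_0/(2rB).$$
Suppose that $k$ is not light. If it is ready, then $\zeta_k^tF_0\zeta_k\ge\delta_2/2$. If it is not ready, then $\|P'\zeta_k\|^2\ge\|P\zeta_k\|^2>1/2$. In either case,
$$\mathbb E\big[\|y_k'\|^2\mid\text{tails}\big]\le(1-\lambda)\|y_k\|^2,\qquad\lambda=\delta_2/(8rB).$$

Fix $\theta\in(0,1]$ with $2^\theta\le1+\lambda/2$, and consider
$$\Phi=\sum_{k\in U}\|y_k\|^2w_k^{-\theta}.$$
In conditional expectation, a round multiplies a light term by at most $\frac12\big((1-\gamma)^\theta+1\big)$. It multiplies any other term by at most $\frac12(2^\theta+1-\lambda)\le1-\lambda/4$. Removing the placed covariates only lowers $\Phi$.

Initially $\Phi\le p$. So after $N$ rounds $\mathbb E\Phi\le p\rho^N$, for an absolute constant $\rho<1$. On the other hand, any unplaced $k$ has $w_k\le\|y_k\|^{-2}$, and so contributes at least $\|y_k\|^{2+2\theta}\ge K^{-2}$. Once $pK^2\rho^N<1$, some outcome has placed every covariate. Fix such an outcome, with blocks $J_1,\dots,J_N$ and $N=O(\log pK)$.

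*Step 6: the blocks satisfy (2).* Let $P_a$ be the projection before round $a$. For $k\in J_b$, put $D_{kk}=\|(I-P_b)x_k\|$. Then $T_{bb}$ is the Cholesky factor of the Gram matrix in (9). By (4), we can order $J_b$ so that $\|T_{bb}-I\|\le1/2$.

Write $X=QR$ in the resulting order. The block $Q_a$ is an orthonormal basis for the range of $P_{a+1}-P_a$. The component of $y_k$ in this range is halved at the end of round $a$ and of each later round. Hence, at the start of round $b>a$,
$$Q_a^tx_k=2^{b-a}Q_a^ty_k .$$
For $k\in J_b$, readiness gives $D_{kk}^2\ge\|y_k\|^2/2$. Therefore, by (9),
$$T_{ab}T_{ab}^t\preceq2\cdot4^{b-a}\,Q_a^t\Big(\sum_{J_b}\zeta_k\zeta_k^t\Big)Q_a\preceq2B\,4^{b-a}I .$$
This is (2) with $M=\sqrt{2B}$. Propositions 1 and 3 give the bound on $\kappa$. ∎

### 3.3 Collinearity drops out under the BVSR prior

A scalar penalty interacts only with the pivots whose scale is near its own. This lets us remove $K$ from the bound.

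**Theorem 8.** *Every design has an order in which $\kappa\le p^{c_3}$ for $\Sigma=\sigma I$, simultaneously for all $\sigma>0$.*

*Proof.* *Step 1: sorting by scale.* Write $G_V$ for a principal submatrix. Let $e_k=\sum_{|V|=k}\det G_V$ and $\nu_k=e_k/e_{k-1}$. The $e_k$ are the elementary symmetric functions of the eigenvalues, so Newton's inequalities give $\nu_1\ge\dots\ge\nu_p$.

Let $\mu_k(V)=\det G_V/e_k$ on sets of size $k$. The measure proportional to $\det G_V$ is strongly Rayleigh, so $\mu_k$ stochastically dominates $\mu_{k-1}$ (Borcea, Brändén and Liggett, 2009, Proposition 3.5 and Theorem 4.19). By Strassen's theorem there is a random chain $V_0\subset V_1\subset\dots\subset V_p$ with $V_k\sim\mu_k$.

Let $G/V$ denote the Schur complement. Let $W_k$ be the matrix of coefficients in the regression of the other covariates on $V_k$, with $W_p$ empty. For $j\in V$ and $l\notin V$,
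$$(G/V)_{ll}=\frac{\det G_{V+l}}{\det G_V},\qquad(G_V^{-1})_{jj}=\frac{\det G_{V-j}}{\det G_V},\qquad W_{jl}^2\le\frac{\det G_{V-j+l}}{\det G_V}.$$
The last relation is Cramer's rule, together with the fact that projecting $x_l$ onto the span of $V$ cannot increase volume. The usual volume sampling count (Deshpande et al., 2006) then gives
$$\mathbb E\,\mathrm{tr}(G/V_{k-1})=k\nu_k,\qquad\mathbb E\,\mathrm{tr}\,G_{V_k}^{-1}=\frac{p-k+1}{\nu_k},\qquad\mathbb E\|W_k\|_F^2\le k(p-k).$$

Divide these three variables by $p\nu_k$, $p/\nu_k$ and $p^2$ respectively, and sum over $k$. The total has mean at most $3p$. With $q=3p^2$, some chain therefore satisfies, for all $k$,
$$\|G/V_{k-1}\|\le q\nu_k,\qquad\|G_{V_k}^{-1}\|\le q/\nu_k,\qquad\|W_k\|\le q .$$
Order the covariates along this chain. The pivot of positions $k,\dots,l$ is a principal submatrix of $G/V_{k-1}$, and its inverse is a principal submatrix of $G_{V_l}^{-1}$. So its spectrum lies in
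$$[\nu_l/q,\ q\nu_k].\tag{10}$$

*Step 2: reordering within a scale.* Let $h=16q^2$. Group the positions by the integer $m$ for which $h^m\le\nu_k<h^{m+1}$. The groups are consecutive blocks, and by (10) their pivots are $q^2h$-conditioned. Reorder each group by applying Theorem 7 to its pivot.

The matrix $C$ formed from the diagonal block of $R$ on any group now has norm at most $p^{c}$, for all $\sigma$, with $c$ absolute. The sets $V_k$ at group boundaries are unchanged. So (10) still holds for unions of consecutive groups, and $\|W_k\|\le q$ still holds at the boundaries. This order does not depend on $\sigma$.

*Step 3: only two groups matter.* Fix $\sigma$, and choose $m$ with $h^m\le\sigma^2/(4q)<h^{m+1}$. Split the covariates into four consecutive blocks, omitting empty ones: the groups above $m+1$, group $m+1$, group $m$, and the groups below $m$.

In the first block $\nu_k\ge h^{m+2}>4q\sigma^2$. By (10), all singular values of its Cholesky block are at least $2\sigma$. In the last block $\nu_k<\sigma^2/(4q)$, so all singular values are at most $\sigma/2$. For each of these two blocks, a Neumann series gives $\|C\|\le3$.

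It remains to join the blocks. If
$$R=\begin{pmatrix}R_1&R_1W\\0&R_2\end{pmatrix},\qquad\text{then}\qquad C=\begin{pmatrix}C_1&\frac12(I+C_1)W(I-C_2)\\0&C_2\end{pmatrix},$$
where $C_1$ and $C_2$ are formed from $R_1$ and $R_2$. Both have norm at least one, so
$$\|C\|\le(1+2\|W\|)\,\|C_1\|\,\|C_2\|.$$
Remove the blocks from the front, one at a time. Each $W$ that arises consists of the last block of rows of $W_k$ at the corresponding boundary, so $\|W\|\le q$. We conclude that $\|C\|\le9(1+2q)^3p^{2c}$, and Proposition 1 finishes the proof. ∎

By rescaling, the same conclusion holds for the family $\Sigma=\sigma\Sigma_0$, for any fixed positive diagonal $\Sigma_0$.

### 3.4 Polynomial growth is unavoidable

**Proposition 9.**

*(a) Let $G=\mathbf 1\mathbf 1^t+\varepsilon I$. In every order, $\sup_\sigma\kappa\ge p-o(1)$ as $\varepsilon\to0$.*

*(b) Let $G$ be a $2\times2$ correlation matrix of condition number $K$. In both orders, $\sup_\Sigma\kappa\ge(K+1)^2/(4K)$.*

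*Proof.* In both cases all orders give the same $G$. We use the following observation. If
$$C\to\pm(2P-I),\qquad P=\begin{pmatrix}1&w^t\\0&0\end{pmatrix},$$
then $\|C\|\to\|w\|+(1+\|w\|^2)^{1/2}$, and so $\kappa\to1+\|w\|^2$ by Proposition 1.

(a) As $\varepsilon\to0$, $R$ tends to such a $P$, with $w$ a vector of $p-1$ ones. Since $P^2=P$, the matrix $C$ tends to $\frac{1-i\sigma}{1+i\sigma}P-(I-P)$. Now let $\sigma\to0$.

(b) Let $\Sigma_{11}\to\infty$ and $\Sigma_{22}\to0$. Then $(I-C)/2=i\Sigma(R+i\Sigma)^{-1}$ tends to $P$ with $w=-R_{12}/R_{22}$. Hence $\kappa\to1/(1-G_{12}^2)=(K+1)^2/(4K)$. ∎

Thus $p$ cannot be removed from Theorem 8, and $K$ cannot be removed from Theorem 7. For one duplicated pair, the limit in (a) is $\kappa=2$, so $(\kappa-1)/(\kappa+1)=1/3$. This agrees with the rate that Zhou and Guan (2019, Supplement S2.2) observed numerically for duplicated covariates.

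## 4 Discussion

Small collinearity does not guarantee that ICF converges quickly, and severe collinearity never forces it to be exponentially slow. Under the BVSR prior, any superpolynomial slowdown is caused by the order of the covariates.

Two consequences concern Cholesky factors in general. First, $z(R+zI)^{-1}$ is bounded and analytic in the right half-plane, and equals $(I-C)/2$ at $z=i\sigma$. By Theorem 8, conjugation and the maximum principle, every positive definite matrix has an order in which
$$\|z(R+zI)^{-1}\|\le2p^{c_3/2}\qquad\text{whenever }\mathrm{Re}\,z\ge0 .$$
The symmetric square root satisfies this inequality with constant one, so insisting on a triangular square root costs only a polynomial factor.

Second, in the order of Theorem 7, inequality (3) gives $\|(I-RD^{-1})^m\|\le(pK)^{O(1)}(3/4)^m$. A triangular solve to relative residual $\varepsilon$ can then be done with $O(\log(pK/\varepsilon))$ matrix–vector products, in place of $p$ sequential substitutions.

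Our upper bounds are existence results, and the exponents that the proofs give are very large. They do not show that ICF beats a direct solver in the worst case. Nor do we give a way to maintain a good order as covariates enter and leave the model. Doing so at quadratic cost per move remains open, as do the best exponent in Theorem 8 and the question of whether $\phi(K)$ in Theorem 4 can be a polynomial.
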